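\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title{Total-order Sobol' indices from given data at linear cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given-data methods deliver first-order Sobol' indices for models with very many inputs, but total-order indices are usually thought to need a pick-freeze design.
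We show that their given-data cost is controlled by one quantity, the Gaussian width of the model's gradient.
When this width is bounded, the total-order and closed indices of all groups of $d$ Gaussian inputs can be estimated simultaneously, to any fixed accuracy, from $O(d)$ unstructured samples.
No sparsity or bound on the interaction order is assumed.
The order $d$ is optimal, even for one index of a convex model, and without a bound on the width no fixed power of $d$ suffices.
For Lipschitz convex models, a one-pass algorithm uses $O(d\log^2 d)$ samples and $O(d)$ memory.

These results rest on a dimension-reduction theorem: at fixed gradient energy and accuracy, every model is close to a function on an active subspace whose dimension is polynomial in the width and independent of $d$.
We prove it through a new logarithmic Sobolev inequality for matrix entropy.
It also yields the junta theorem for symmetric convex sets conjectured by De, Nadimpalli and Servedio, with the conjectured dependence on total influence and with $\eps^{-2}$ in place of $\eps^{-1}$ in the exponent.
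\end{abstract}

\section{Introduction}
Variance-based sensitivity analysis ranks the inputs of a model by their share of the output variance.
A first-order Sobol' index counts only what an input does alone.
To conclude that an input, or a large group of inputs, can be ignored, one needs its total-order index, which also counts interactions.

This paper studies total-order indices under the two conditions considered by Portone et al.~\cite{portone}:
\begin{itemize}
\item The number of inputs $d$ is very large.
\item The inputs are observed but cannot be chosen.
\end{itemize}
Those authors compute first-order indices for analog neural networks with up to $1.7\times10^5$ weights.
They point out that total-order indices would be more informative, but that the pick-freeze design~\cite{saltelli}, which costs a multiple of $d$ evaluations, is unavailable to them.
We ask when a comparable number of unstructured samples is enough.

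Given-data estimators of total-order indices use partitions~\cite{zhai}, nearest neighbors~\cite{broto,huang} or kernels~\cite{daveiga}.
They compare samples that are close in $d-1$ coordinates, and such pairs do not occur when the sample size is of order $d$.
For sparse convex models, Xu, Chen and Lafferty~\cite{xu} show that marginal fits find the relevant inputs, but this does not give the values of the indices.

Another route is to reduce the dimension first.
The usual error bound for an active subspace is the \emph{sum} of the discarded eigenvalues of the gradient's second-moment matrix~\cite{constantine}, which gives no a priori bound on the dimension.
Friedgut's junta theorem~\cite{friedgut} and its continuous versions~\cite{bouyrie} do bound the dimension, but they require gradients of small $\ell_1$ norm in a fixed basis.
The sparsification theorems of~\cite{dnos,nadimpalli} need no basis.
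They concern suprema of linear forms, and the number of forms they retain is at least exponential in the Gaussian width in the worst case.
A basis-free junta theorem for convex sets is posed as Conjecture~1 in~\cite{dns}.

Our contributions are:
\begin{itemize}
\item A dimension bound for arbitrary models that is polynomial in the width of the gradient (Theorem~\ref{thm:reduction}), and the matrix inequality behind it (Theorem~\ref{thm:lsi}).
\item A junta theorem for symmetric convex sets (Theorem~\ref{thm:sets}).
\item Estimation of all Sobol' indices from $O(d)$ given samples, with a streaming algorithm for convex models (Theorems~\ref{thm:estimation} and~\ref{thm:streaming}).
\item Lower bounds showing that neither the factor $d$ nor the polynomial dependence on the width can be removed (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:background} fixes notation, Section~\ref{sec:methods} presents the methods and their guarantees, and Section~\ref{sec:lower} gives the lower bounds.
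Section~\ref{sec:application} returns to analog networks and Section~\ref{sec:conclusions} concludes.
The theorems are proved in the appendices.

\section{Background}\label{sec:background}
Let $X$ have the standard Gaussian law $\gamma$ on $\R^d$ and let $Y=f(X)$.
The data are $N$ independent copies of $(X,Y)$.
The closed and total-order indices of a group $u\subset\{1,\dots,d\}$ are
\[
S_u=\frac{\V(\E[Y\mid X_u])}{\V(Y)},\qquad T_u=1-S_{u^c}.
\]
Independent inputs with other known laws, including laws with atoms, reduce to this case.
One writes each input as a function of a Gaussian variable and draws that variable from its conditional law given the input.
The indices do not change, and our hypotheses then refer to the composed model.

We write $\|\cdot\|_q$ for $L^q$ norms, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm nuc}$ for the operator, Frobenius and nuclear norms.
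The projection of $X$ on a subspace $\cA$ is $X_\cA$.
The letter $C$ denotes absolute constants.
For $f$ in the Sobolev space $H^1(\gamma)$, put
\[
\Gamma=\E[\nabla f\,\nabla f^\top],\qquad \nu(f)=\tr\Gamma=\E|\nabla f|^2 .
\]

We use standard facts about the Ornstein--Uhlenbeck semigroup~\cite{bgl}.
It is defined by $P_tf(x)=\E f(x_\xi)$, where $x_\xi=e^{-t}x+\sqrt{1-e^{-2t}}\,\xi$ and $\xi\sim\gamma$.
With $c_t=(e^{2t}-1)^{-1/2}$,
\begin{equation}\label{eq:ou}
\nabla P_tf(x)=e^{-t}P_t\nabla f(x)=c_t\,\E[\xi f(x_\xi)],\qquad \int_0^\infty e^{-t}c_t\,dt=1 .
\end{equation}
The part of $f$ of Hermite degree above $k$ has squared norm at most $\nu(f)/k$.
A polynomial $p$ of degree at most $k$ satisfies $\|p\|_q\le(q-1)^{k/2}\|p\|_2$ for $q\ge2$.

\section{Methods}\label{sec:methods}

\subsection{Gradient width}
For a convex set $B$, let $h_B(v)=\sup_{x\in B}\ip vx$.
We define the \emph{width} of $f$ by
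\[
w(f)=\inf\bigl\{\|h_B(\nabla f(X))\|_2:\ B\text{ compact and convex},\ B=-B,\ \gamma(B)\ge\tfrac12\bigr\}.
\]
This is an averaged form of Eldan's Gaussian-width gradient complexity~\cite{eldan}.
Every such $B$ contains the centered ball of radius $2/3$, since a narrower slab has measure below $1/2$.
Hence $\nu(f)\le\frac94w(f)^2$.
Also, the norm $\|\cdot\|_B$ with unit ball $B$ is $\frac32$-Lipschitz with median at most $1$, so Gaussian concentration gives
\begin{equation}\label{eq:gauge}
\E\|X\|_B^4\le C .
\end{equation}

\begin{proposition}[Examples]\label{prop:examples}
Let $f\in H^1(\gamma)$.
\begin{enumerate}
\item[(a)] If $f$ depends on $n$ linear forms, then $w(f)^2\le3n\,\nu(f)$.
\item[(b)] If $f$ is convex, then $w(f)\le3\sqrt{\V(Y)}+\|\ip X{\nabla f(X)}\|_2$.
\item[(c)] If $f$ is an average of any number of $b$-Lipschitz functions, each depending on its own $n$ linear forms, then $w(f)\le3b\sqrt n$.
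\end{enumerate}
\end{proposition}
\begin{proof}
In each case we give a symmetric convex set of measure above $1/2$, which we then intersect with a large ball.
For (a), take $\{|x_\cA|^2\le3n\}$, where $\cA$ is the span of the forms.
For (b), take $\{x:f(x)\le t,\ f(-x)\le t\}$ with $t=\E Y+2\sqrt{\V(Y)}$.
It has measure at least $3/5$ by Cantelli's inequality, and its points satisfy $\ip{\nabla f(X)}x\le t-f(X)+\ip{\nabla f(X)}X$.
For (c), let $\cA_j$ be the span of the forms of the $j$th function, and let $q(x)$ be the average of $b|x_{\cA_j}|$.
Then $\ip{\nabla f}x\le q(x)$ and $\E q(X)\le b\sqrt n$, so we take $\{q\le3b\sqrt n\}$.
\end{proof}

\subsection{Dimension reduction}
Our main structural result controls the error of an active subspace by the \emph{largest} discarded eigenvalue.

\begin{theorem}[Dimension reduction]\label{thm:reduction}
There is an absolute constant $C_0\ge1$ with the following property.
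Let $f\in H^1(\gamma)$, and let $\nu,w,\eps>0$ satisfy $\nu(f)\le\nu$ and $w(f)\le w$. Put
\[
\Lambda=\Bigl(2+\frac{w\eps}{\nu}\Bigr)^{C_0\nu/\eps^2}.
\]
If $v^\top\Gamma v\le\eps^2/\Lambda$ for every unit vector $v$ orthogonal to a subspace $\cA$, then
\[
\|f(X)-\E[f(X)\mid X_\cA]\|_2\le\eps .
\]
There is such a subspace with $\dim\cA\le\Lambda^2$.
\end{theorem}

The proof shows that a vector field cannot spread over many directions unless its derivative is large.
We measure this spread by matrix entropy.

\begin{theorem}[Matrix logarithmic Sobolev inequality]\label{thm:lsi}
Let $G:\R^n\to\R^p$ be bounded and Lipschitz, with Jacobian $\nabla G$.
Under the standard Gaussian law, put $R=\E[GG^\top]$ and
\[
\Ent(G)=\E\bigl[|G|^2\log|G|^2\bigr]-\tr(R\log R),
\]
\[
\cD=\E\|\nabla G\|_{\rm F}^2,\qquad \cN=\E\bigl[|G|\,\|\nabla G\|_{\rm nuc}\bigr].
\]
Then for every $\lambda\in(0,1]$,
\[
\Ent(G)\le4\cD\log(15/\lambda)+4\lambda\cN .
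\]
\end{theorem}

Optimizing gives $\Ent(G)\le C\cD\log(2+\cN/\cD)$.
For $p=1$, Gross's inequality holds without the logarithm.
Matrix-valued versions of it are known to fail with dimension-free constants (compare~\cite{bardet}).
Indeed, $G(x)=x/\max(|x|,1)$ has $\Ent(G)\sim\log n$, $\cD\sim1$ and $\cN\sim\sqrt n$, so our correction has the right order.

Theorem~\ref{thm:reduction} also applies, after smoothing, to pass/fail outputs.
For a symmetric convex set $K$, let
\[
I(K)=\E\bigl[\one_K(X)(d-|X|^2)\bigr]=\frac{d}{ds}\gamma(sK)\Big|_{s=1}.
\]
This is $\sqrt2$ times the total convex influence of~\cite{dns}.

\begin{theorem}[Junta theorem for convex sets]\label{thm:sets}
Let $K\subset\R^d$ be closed, symmetric and convex, and let $\eps\in(0,1)$.
There is a symmetric convex set $K'$, depending on at most $\exp\bigl(C(1+I(K))/\eps^2\bigr)$ linear forms, with $\gamma(K\triangle K')\le\eps$.
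\end{theorem}

Conjecture~1 of~\cite{dns} asks for $2^{O(I(K)/\eps)}$ forms.
Theorem~\ref{thm:sets} gives the conjectured growth in $I(K)$ for each fixed $\eps$, but not the conjectured power of $\eps$.

\subsection{Estimating all indices from given data}
For $\nu,w\ge1$, let $\cF_d(\nu,w)$ be the class of $f\in H^1(\gamma)$ with
\[
\E Y^2\le2,\qquad \V(Y)\ge\tfrac12,\qquad \nu(f)\le\nu,\qquad w(f)\le w .
\]
The first two conditions say that the output has been roughly standardized.
Our estimator fits a polynomial in a bounded number of linear forms, which are themselves chosen from the data.
It reports the indices of the fit, as in polynomial chaos methods~\cite{sudret}.

\begin{theorem}[Linear sample size]\label{thm:estimation}
Let $\eps\in(0,1)$ and $N\ge(2+w)^{C\nu^2/\eps^4}\,d$.
There is an estimator such that, for every $f\in\cF_d(\nu,w)$, with probability at least $0.9$,
\begin{equation}\label{eq:goal}
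\max_{u\subset\{1,\dots,d\}}|\widehat S_u-S_u|=\max_{u\subset\{1,\dots,d\}}|\widehat T_u-T_u|\le\eps .
\end{equation}
The same holds if $f$ is only within $L^2$ distance $\eps/C$ of $\cF_d(\nu,w)$.
\end{theorem}

\subsection{A streaming algorithm for convex models}\label{sec:streaming}
The estimator above searches an exponentially large set.
For convex models the subspace can be read from
\[
a=\E[YX],\qquad \Sigma=\E[Y(XX^\top-I)],
\]
as in Li's method of principal Hessian directions~\cite{li}.
We avoid storing $\Sigma$ by using a noisy power iteration (compare~\cite{hardt}).
The parameters $\theta,J,R,k$ and the batch sizes are fixed in Appendix~\ref{app:streaming}.
Each average is a running mean over a fresh batch, and $\Pi$ is the projection on the current $\cA^\perp$.
\begin{enumerate}
\item Let $\cA$ be the span of the average of $YX$.
\item Start a round by drawing a uniform unit vector $v\in\cA^\perp$.
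Up to $J$ times, compute the average $s$ of $Y\,\Pi(X\ip Xv-v)$.
If $|s|\ge\theta/4$, add $v$ to $\cA$ and start a new round.
Otherwise replace $v$ by $s/|s|$, keeping $v$ if $s=0$.
\item Stop when a round adds nothing, when $\cA=\R^d$, or after $R$ rounds.
Estimate the Hermite coefficients of $Y$ in $X_\cA$ up to degree $k$ by averages, and report the indices of that polynomial.
\end{enumerate}

\begin{theorem}[One pass]\label{thm:streaming}
Let $f\in\cF_d(b^2,w)$ be convex and $b$-Lipschitz, and let $\eps\in(0,1)$.
The algorithm achieves~\eqref{eq:goal} with probability at least $0.9$ from $Md\log^2(2d)$ samples.
It stores at most $Md$ numbers and uses at most $Md$ arithmetic operations per sample.
Here $M$ depends only on $b,w,\eps$, and is polynomial in $w$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}
We say that an estimator has accuracy $\eps$ on a class if $|\widehat T_1-T_1|\le\eps$ with probability at least $0.9$ for each model in the class.
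Thus the next bounds already apply to a single total-order index.

\begin{theorem}[Necessary sample sizes]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] There are absolute constants $b_0,w_0,\eps_0>0$ such that accuracy $\eps_0$ on the convex $b_0$-Lipschitz members of $\cF_d(b_0^2,w_0)$ requires $N>(d-4)/50$, for all $d\ge5$.
\item[(b)] Let $n\ge k\ge1$, $\nu=4\pi(k+1)$ and $n+1\le\min\{d,w^2/(3\nu)\}$.
Accuracy $1/3$ on $\cF_d(\nu,w)$ requires $N>\frac1{20}\binom nk^{1/2}$.
\end{enumerate}
\end{theorem}

By (a) and Theorem~\ref{thm:estimation}, the minimax sample size is $\Theta(d)$ for all fixed, sufficiently large $\nu,w$ and all fixed $\eps\le\eps_0$.
By (b), the cost grows at least like $w^k$ until $w$ reaches order $\sqrt d$, where it is at least of order $d^{k/2}$.
Here $k$ is proportional to $\nu$, so bounded gradient energy alone gives no fixed power of $d$.
The proofs use the standard method of mixtures; related thresholds appear in~\cite{kong,damian}.

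\section{Application to analog neural networks}\label{sec:application}
Let $X$ be the vector of normalized programming errors.
Proposition~\ref{prop:examples} bounds the width in two regimes, without reference to the number of weights.

First, suppose that the loss is convex in the errors.
The quantity $\ip X{\nabla f(X)}$ is the derivative of the loss with respect to the logarithm of the noise amplitude.
The width is therefore bounded whenever this response is comparable to the standard deviation of the loss.
If the loss is also Lipschitz, Theorem~\ref{thm:streaming} applies, and its memory has the same order in $d$ as the first-order algorithm of~\cite{portone}.

Second, suppose that the $n$ logits of each test image are affine in the errors, and that the output averages a $b$-Lipschitz score over the test set.
Then $w(f)\le3b\sqrt n$ for any number of images, and Theorem~\ref{thm:estimation} applies.

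In both regimes~\eqref{eq:goal} covers groups selected from the same data.
It thus gives the fraction of variance explained jointly by the weights that a screening step retains, a question left open in~\cite{portone}.
We have not shown that the full nonlinear networks studied there have small width.

\section{Conclusions}\label{sec:conclusions}
For models of bounded width, unstructured samples determine every Sobol' index at the same order of cost in $d$ as the standard pick-freeze design, and this order is optimal.
The results concern scaling in $d$ and $w$.
The constants are far too large to serve as practical sample sizes, and we report no numerical experiments.

Three questions remain.
The exponents of $w$ in Theorems~\ref{thm:estimation} and~\ref{thm:lower} do not match.
We have an efficient algorithm only for convex models.
Finally, it is open whether $\eps^{-2}$ can be replaced by $\eps^{-1}$ in Theorem~\ref{thm:sets}.

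\appendix
\section{The matrix logarithmic Sobolev inequality}

\subsection{Preliminaries}
We use two published inequalities.
The first is Talagrand's inequality $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$~\cite{talagrand}.
The second is monotonicity of quantum relative entropy under a measurement~\cite{lindblad}, in the following form.
If $h$ is a random vector with $\E[hh^\top]=I$, and $A\succeq0$ and $\rho\succ0$ are fixed matrices, then
\begin{equation}\label{eq:dpi}
\E\Bigl[h^\top Ah\,\log\frac{h^\top Ah}{h^\top\rho h}\Bigr]\le\tr A(\log A-\log\rho).
\end{equation}
The usual statement assumes unit traces, and the general case follows by scaling.

We also need the following bound for $r,s>0$ and $\lambda\in(0,1]$, where the left side is $1/r$ if $r=s$:
\begin{equation}\label{eq:scalar}
\frac{\log r-\log s}{r-s}\le\frac{2\log(2/\lambda)}{r+s}+\frac{\lambda}{\sqrt{rs}} .
\end{equation}
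To check it, write $r/s=e^{2u}$ with $u\ge0$ and multiply by $r+s$.
The left side becomes $2u\coth u\le2+2u\le2\log(2/\lambda)+\lambda e^u$.
The last term of~\eqref{eq:scalar} becomes $2\lambda\cosh u\ge\lambda e^u$.

\subsection{Proof of Theorem~\ref{thm:lsi}}
We follow the semigroup method of Bakry and \'Emery~\cite{bgl}.
The new part is Step~3.

\emph{Step 1: entropy production.}
Restrict the target space to the span of the values of $G$.
Then $\rho=\rho_t(x)=P_t(GG^\top)(x)$ is positive definite for $t>0$.
Let $r_a$ be its eigenvalues, and write matrix entries in its eigenbasis.
We claim that
\begin{equation}\label{eq:production}
\Ent(G)=\int_0^\infty\E\sum_{i,a,b}(\partial_i\rho)_{ab}^2\,\frac{\log r_a-\log r_b}{r_a-r_b}\,dt .
\end{equation}
For $\eta>0$, differentiate $\E\tr[(\rho_t+\eta I)\log(\rho_t+\eta I)]$ in $t$ and integrate by parts in $x$.
This gives the analogous identity with $r_a+\eta$ in place of $r_a$.
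Now let $\eta\downarrow0$, using monotone convergence on the right and boundedness of $G$ on the left.

By~\eqref{eq:scalar}, the sum in~\eqref{eq:production} is at most $2\log(2/\lambda)Q_1+\lambda Q_2$, where
\[
Q_1=\sum_{i,a,b}\frac{(\partial_i\rho)_{ab}^2}{r_a+r_b},\qquad
Q_2=\sum_i\tr\bigl(\partial_i\rho\,\rho^{-1/2}\,\partial_i\rho\,\rho^{-1/2}\bigr).
\]
Fix $t$ and $x$, and let $\xi,\xi'$ be independent standard Gaussian vectors.
Put $g=G(x_\xi)$, $H=\nabla G(x_\xi)$ and $h=\rho^{-1/2}g$, and define $g',h'$ from $\xi'$ in the same way.
Then $\E_\xi[hh^\top]=I$; this is the square-root measurement of~\cite{hausladen}.
By~\eqref{eq:ou},
\begin{equation}\label{eq:two}
\partial_i\rho=e^{-t}(M_i+M_i^\top)=c_t\,\E_{\xi'}[\xi_i'\,g'g'^\top],\qquad M_i=\E_\xi[He_i\,g^\top].
\end{equation}

\emph{Step 2: the term $Q_1$.}
We have $(\alpha+\beta)^2/(r_a+r_b)\le\alpha^2/r_b+\beta^2/r_a$ for all real $\alpha,\beta$.
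The coordinates $h_b=g_b/\sqrt{r_b}$ are orthonormal functions of $\xi$, so Bessel's inequality gives
\[
Q_1\le2e^{-2t}\sum_{i,a,b}\frac{(M_i)_{ab}^2}{r_b}\le2e^{-2t}\,\E_\xi\|H\|_{\rm F}^2 .
\]
Hence $\int_0^\infty\E Q_1\,dt\le\cD$.

\emph{Step 3: the term $Q_2$.}
Use one expression from~\eqref{eq:two} for each factor $\partial_i\rho$:
\[
Q_2=2e^{-t}c_t\,\E_{\xi,\xi'}\bigl[\ip{h'}{H\xi'}\ip{h'}{g}\bigr].
\]
Fix $\xi$ with $g\ne0$.
Let $\pi_\xi$ be the probability law with density $\ip{h'}g^2/|g|^2$ with respect to $\gamma(d\xi')$, and let $\kappa_\xi=\mathrm{KL}(\pi_\xi\|\gamma)$.
Take a singular value decomposition $H=\sum_js_ju_jv_j^\top$.
Since $\E_{\xi'}\ip{h'}{u_j}^2=1$, the Cauchy--Schwarz inequality gives
\[
\E_{\xi'}\bigl[\ip{h'}{H\xi'}\ip{h'}g\bigr]\le|g|\sum_js_j\Bigl(\int\ip{v_j}{z}^2\,d\pi_\xi(z)\Bigr)^{1/2}.
\]
Couple $\pi_\xi$ optimally with $\gamma$.
The $j$th square root is at most $1+d_j$, where $d_j$ is the $L^2$ norm of the displacement along $v_j$.
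The $v_j$ are orthonormal, so $\sum_jd_j^2\le2\kappa_\xi$ by Talagrand's inequality. Therefore
\begin{equation}\label{eq:Q2}
Q_2\le2e^{-t}c_t\,\E_\xi\Bigl[|g|\,\|H\|_{\rm nuc}+\|H\|_{\rm F}\sqrt{2|g|^2\kappa_\xi}\Bigr].
\end{equation}

It remains to bound $\kappa_\xi$.
Note that $\ip{h'}g=\ip h{g'}$ and $|g|^2=h^\top\rho h$.
For each fixed $\xi'$, apply~\eqref{eq:dpi} with $A=g'g'^\top$:
\[
\E_\xi\bigl[|g|^2\kappa_\xi\bigr]
=\E_{\xi'}\E_\xi\Bigl[\ip h{g'}^2\log\frac{\ip h{g'}^2}{h^\top\rho h}\Bigr]
\le\E_{\xi'}\bigl[|g'|^2\log|g'|^2\bigr]-\tr(\rho\log\rho).
\]
The map $\rho\mapsto\tr(\rho\log\rho)$ is convex and $\rho_t$ has mean $R$.
So the average of the right side over $x$ is at most $\Ent(G)$.
Averaging~\eqref{eq:Q2} over $x$ and integrating with~\eqref{eq:ou}, we obtain
\[
\int_0^\infty\E Q_2\,dt\le2\cN+2\sqrt{2\cD\Ent(G)}\le2\cN+4\cD+\tfrac12\Ent(G).
\]

\emph{Step 4: conclusion.}
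The entropy is finite and nonnegative, and $\lambda\le1$. Thus
\[
\Ent(G)\le2\cD\log(2/\lambda)+2\lambda\cN+4\cD+\tfrac12\Ent(G).
\]
Rearranging and using $2e^2<15$ completes the proof.\qed

\section{Dimension reduction}

\subsection{A martingale bound}
The next lemma is an inequality of Burkholder's type~\cite{burkholder}.
We include a proof because the constant must not depend on the norm.

\begin{lemma}\label{lem:martingale}
Let $B$ be as in the definition of width.
Let $U=\int_0^1\alpha_tO_t^\top dW_t\in\R^d$, where $W$ is a Brownian motion, $\alpha$ is a bounded predictable scalar process, and $O$ is a predictable matrix process with $\|O_t\|_{\rm op}\le1$.
Then $\E\|U\|_B^2\le C\,\E\tau$, where $\tau=\int_0^1\alpha_t^2\,dt$.
\end{lemma}
\begin{proof}
Let $U'=\int_0^1\alpha_t(I-O_t^\top O_t)^{1/2}dW_t'$, with $W'$ an independent Brownian motion in $\R^d$.
Conditional Jensen's inequality gives $\E\|U\|_B^2\le\E\|U+U'\|_B^2$.
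The sum of the two martingales has covariation $\alpha_t^2I\,dt$.
By a time change, $U+U'=\beta_\tau$ for a Brownian motion $\beta$, in a filtration for which $\tau$ is a stopping time.

For $j\in\mathbb Z$, put $D_j=2^{-j}\sup_{4^j\le s\le4^{j+1}}\|\beta_s-\beta_{4^j}\|_B$.
This variable is independent of $\{\tau>4^j\}$, and $\E D_j^4\le C$ by Doob's inequality and~\eqref{eq:gauge}.
Let $D=\sup_j2^{j/2}D_j\one_{\{\tau>4^j\}}$. Then
\[
\|\beta_\tau\|_B\le\sum_{j:\,4^j<\tau}2^jD_j\le CD\tau^{1/4},\qquad
\E D^4\le C\sum_j4^j\,\mathbb P(\tau>4^j)\le C\,\E\tau .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}
Truncating $f$ and then applying $P_s$ does not increase $\Gamma$, in the semidefinite order, or $\|h_B(\nabla f)\|_2$.
By approximation in $L^2$, we may assume that $f$ is smooth with bounded derivatives.
Put $\delta=\eps^2/\Lambda$ and $\Delta=\E\,\V(f(X)\mid X_\cA)$.

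Write $X=Z+W_1$, where $Z=X_\cA$ and $W$ is an independent Brownian motion in $\cA^\perp$.
Let $\Pi$ project on $\cA^\perp$, and define
\[
L_t=\E[\nabla f(X)\mid Z,W_t],\qquad G_t=\Pi L_t .
\]
Let $H_t$ be the Jacobian of $G_t$ as a function of $Z+W_t\in\R^d$.
It\^o's formula and the symmetry of second derivatives give
\[
f(X)=\E[f(X)\mid Z]+\int_0^1\ip{G_t}{dW_t},\qquad
\nabla f(X)=L_0+\int_0^1H_t^\top dW_t .
\]
Consequently,
\begin{equation}\label{eq:ito}
\int_0^1\E|G_t|^2dt=\Delta,\qquad\int_0^1\E\|H_t\|_{\rm F}^2\,dt\le\nu .
\end{equation}

Let $O_t$ be the polar factor of $H_t$, so that $\|O_t\|_{\rm op}\le1$ and $\tr(H_tO_t^\top)=\|H_t\|_{\rm nuc}$.
Put $U=\int_0^1|G_t|O_t^\top dW_t$.
The It\^o isometry gives, for every admissible $B$,
\[
\int_0^1\E\bigl[|G_t|\,\|H_t\|_{\rm nuc}\bigr]dt=\E\ip{\nabla f(X)}U\le\E\bigl[h_B(\nabla f(X))\,\|U\|_B\bigr].
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:martingale}, and taking the infimum over $B$,
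\begin{equation}\label{eq:nuclear}
\int_0^1\E\bigl[|G_t|\,\|H_t\|_{\rm nuc}\bigr]dt\le Cw\sqrt\Delta .
\end{equation}

Now view $G_t$ as a function of the standard Gaussian vector $Z+W_t/\sqrt t$.
Its Jacobian is $H_t$ times a contraction, so neither matrix norm increases.
Jensen's inequality gives $\E[G_tG_t^\top]\preceq\Pi\Gamma\Pi\preceq\delta I$.
With $a_t=\E|G_t|^2$, it follows that
\[
\Ent(G_t)\ge a_t\log a_t-a_t\log\delta .
\]
Apply Theorem~\ref{thm:lsi} and integrate over $t\in(0,1)$.
Using convexity of $a\log a$ together with~\eqref{eq:ito} and~\eqref{eq:nuclear},
\[
\Delta\log(\Delta/\delta)\le4\nu\log(15/\lambda)+C\lambda w\sqrt\Delta .
\]
Take $\lambda=(1+w\eps/\nu)^{-1}$, so that $\lambda w\le\nu/\eps$.
If $\Delta>\eps^2$, dividing by $\Delta$ gives
\[
\log\Lambda<\frac{\nu}{\eps^2}\Bigl(4\log\bigl(15(1+w\eps/\nu)\bigr)+C\Bigr).
\]
This is false when $C_0$ is large, so $\Delta\le\eps^2$.

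Finally, $\Gamma$ has at most $\nu/\delta=(\nu/\eps^2)\Lambda\le\Lambda^2$ eigenvalues above $\delta$.
Their eigenvectors span a suitable $\cA$.\qed

\subsection{Proof of Theorem~\ref{thm:sets}}
We use three known facts.
Let $\sigma$ denote Gaussian surface measure and $n$ the outer unit normal.
\begin{itemize}
\item For convex $K$ with the origin in its interior, $\int_{\partial K}(1+\ip xn)^{-1}d\sigma\le1$~\cite{nazarov}.
\item If a symmetric convex set $K$ and a symmetric slab $S$ have equal measure, then $\gamma(sK)\ge\gamma(sS)$ for $s\ge1$~\cite{latala}.
\item For Lipschitz $g$, $\|P_tg-g\|_1\le\sqrt{2t}\,\E|\nabla g|$. This follows from~\eqref{eq:ou} by duality~\cite{bgl}.
\end{itemize}

Put $v=\gamma(K)$, $J=1+I(K)$, $\eta=\eps/28$ and $\alpha=\eta/J$.
If $v\le\eps$, take $K'$ to be a hyperplane through the origin.
Otherwise, log-concavity of $s\mapsto\gamma(sK)$ gives
\[
\gamma((1+\alpha)K)\le v\,e^{\alpha I(K)/v}\le v+2\eta .
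\]
Let $g=\alpha^{-1}\int_1^{1+\alpha}\one_{sK}\,ds$.
Then $\|g-\one_K\|_1\le2\eta$.
Also, $h_K(\nabla g)$ equals $1/\alpha$ almost everywhere on $(1+\alpha)K\setminus K$ and vanishes almost everywhere else.

Let $I_s=\int_{\partial(sK)}\ip xn\,d\sigma=s\frac d{ds}\gamma(sK)$, and let $\sigma_s$ be the Gaussian perimeter of $sK$.
The first fact and the Cauchy--Schwarz inequality give $\sigma_s^2\le\sigma_s+I_s$, so $\sigma_s\le1+\sqrt{I_s}$.
The average of $I_s$ over $[1,1+\alpha]$ is at most $4\eta/\alpha=4J$.
By the coarea formula, $\E|\nabla g|\le3\sqrt J$.

Set $f=P_tg$ with $t=\eta^2/J$.
The third fact gives $\|f-\one_K\|_2^2\le\|f-\one_K\|_1\le7\eta$.
By~\eqref{eq:ou}, $|\nabla f|\le t^{-1/2}$ and $\E|\nabla f|\le3\sqrt J$, so $\nu(f)\le3J/\eta$.
A slab of measure $v$ has half-width at least $v$, so the second fact gives $\gamma(K/v)>1/2$.
Intersecting $K/v$ with a large ball, we obtain
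\[
w(f)\le\frac{\|h_K(\nabla g)\|_2}{v}\le\frac{\sqrt{2\eta}}{v\alpha}\le2J\eta^{-3/2}.
\]

Apply Theorem~\ref{thm:reduction} with these two bounds and accuracy $\sqrt\eta$.
The base of $\Lambda$ is at most $3$, so we get a subspace with $\dim\cA\le\exp(CJ/\eta^2)$.
The function $m=\E[\one_K\mid X_\cA]$ then satisfies $\E[m(1-m)]\le(\sqrt7+1)^2\eta\le14\eta$.
It is even, and it is log-concave by Pr\'ekopa's theorem.
Hence $K'=\{m\ge1/2\}$ is symmetric and convex, and $\gamma(K\triangle K')=\E\min(m,1-m)\le28\eta$.\qed

\section{Analysis of the estimators}
The index $S_u$ is the squared norm of an orthogonal projection of $(Y-\E Y)/\sqrt{\V(Y)}$.
So if $\V(Y)\ge1/4$ and $\|f-\hat p\|_2\le6\eta$, all indices of $\hat p$ are within $C\eta$ of those of $f$.
We fix $\eta=\eps/C$ accordingly and construct such a polynomial $\hat p$.

\subsection{Proof of Theorem~\ref{thm:estimation}}
Let $f$ be within $\eta$ of $\cF_d(\nu,w)$.
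Put $k=\lceil\nu/\eta^2\rceil$ and $m=\min\{d,\lceil(2+w)^{2C_0\nu/\eta^2}\rceil\}$.
Consider the functions $p(x)=q(A^\top x)$, where $A$ is a $d\times m$ matrix with orthonormal columns, $\deg q\le k$ and $\|q\|_2\le2$.
By Theorem~\ref{thm:reduction} and the Hermite tail bound, one of them is within $3\eta$ of $f$.

The degree-$j$ Hermite tensor of $p$ is the image of that of $q$ under $A^{\otimes j}$.
Replacing $A$ by $A'$ therefore changes $p$ by at most $2k\|A-A'\|_{\rm op}$ in $L^2$.
Volumetric bounds now give an $\eta$-net $\mathcal P$ of these functions with
\[
\log|\mathcal P|\le\bigl(md+(m+1)^k\bigr)\log(Ck/\eta).
\]

For $p\in\mathcal P$ we have $\|Yp\|_{3/2}\le\|Y\|_2\|p\|_6\le C5^{k/2}$.
By the inequality of von Bahr and Esseen~\cite{vonbahr}, a mean of $n$ copies of $Yp(X)$ has $L^{3/2}$ error at most $C5^{k/2}n^{-1/3}$.
With $n=\lceil C5^{3k/2}\eta^{-6}\rceil$, its error is at most $\eta^2$ with probability at least $3/4$.
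Let $\hat e(p)$ be the median of $\lceil C\log(2|\mathcal P|)\rceil$ independent such means.
By Hoeffding's inequality and a union bound, with probability at least $0.9$,
\[
|\hat e(p)-\E[Yp(X)]|\le\eta^2\quad\text{for all }p\in\mathcal P .
\]
Let $\hat p$ minimize $\|p\|_2^2-2\hat e(p)$ over $\mathcal P$.
Then $\|f-\hat p\|_2^2\le(4\eta)^2+4\eta^2$.
The number of samples used is at most $(2+w)^{C\nu^2/\eps^4}d$.\qed

\subsection{Proof of Theorem~\ref{thm:streaming}}\label{app:streaming}
\begin{lemma}\label{lem:hessian}
If $f$ is convex and $b$-Lipschitz, then
\[
0\preceq\Sigma\preceq bI,\qquad\tr\Sigma\le Cw(f),\qquad\Gamma\preceq aa^\top+2b\Sigma .
\]
\end{lemma}
\begin{proof}
Integration by parts gives $a=\E\nabla f$ and $\Sigma=\E[\nabla f\,X^\top]$.
Hence $\|\Sigma\|_{\rm op}\le b$ and $\tr\Sigma\le\E[h_B(\nabla f)\|X\|_B]$, and~\eqref{eq:gauge} gives the trace bound.
Let $H_t=\nabla P_t\nabla f=e^t\nabla^2P_tf$.
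By convexity and~\eqref{eq:ou}, $0\preceq H_t\preceq bc_tI$ and $\E H_t=e^{-t}\Sigma$.
So $\Sigma\succeq0$, and
\[
\Gamma-aa^\top=2\int_0^\infty\E H_t^2\,dt\preceq2b\int_0^\infty c_te^{-t}\,dt\;\Sigma=2b\Sigma .\qedhere
\]
\end{proof}

Choose
\[
\delta=\eta^2(2+w)^{-C_0b^2/\eta^2},\quad\theta=\frac\delta{4b},\quad R=\Bigl\lceil\frac{Cwb}{\theta^2}\Bigr\rceil+1,\quad\beta=\frac1{100R\sqrt d},
\]
together with $J=\lceil\log_2(2/\beta)\rceil$ and $k=\lceil b^2/\eta^2\rceil$.
In Steps~1 and~2, use batches of size $n=\lceil Cb^2R^3Jd/\theta^2\rceil$.

In each round, let $e\in\cA^\perp$ be a top unit eigenvector of $\Pi\Sigma\Pi$.
The initial vector has $|\ip ve|<\beta$ with probability at most $\beta\sqrt d$.
Gaussian concentration gives $\|Y\|_6\le Cb$.
Given the past, each batch average therefore has variance at most $Cb^2/n$ in every direction.
By Chebyshev's inequality and a union bound, the following hold with probability at least $0.95$:
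\begin{itemize}
\item The average in Step~1 is within $\sqrt{\delta/2}$ of $a$.
\item Each round starts with $|\ip ve|\ge\beta$.
\item Each error $\zeta=s-\Pi\Sigma v$ has $|\zeta|\le\theta/8$ and $|\ip\zeta e|\le\theta\beta/2$.
\end{itemize}

Work on this event.
When $v$ is added, $|\Sigma v|\ge\theta/8$, so $v^\top\Sigma v\ge\theta^2/(64b)$.
The added vectors are orthonormal and $\tr\Sigma\le Cw$, so fewer than $R$ are added.

Suppose that $\|\Pi\Sigma\Pi\|_{\rm op}\ge\theta$ in some round.
An iteration with $|s|<\theta/4$ changes the overlap $o=|\ip ve|\ge\beta$ to at least $(\theta o-\theta\beta/2)/(\theta/4)\ge2o$.
This cannot happen $J$ times, so the round adds a vector.
At termination we therefore have $\|\Pi\Sigma\Pi\|_{\rm op}<\theta$.
Lemma~\ref{lem:hessian} gives $\|\Pi\Gamma\Pi\|_{\rm op}\le\delta$, and Theorem~\ref{thm:reduction} gives $\|f-\E[f\mid X_\cA]\|_2\le\eta$.

Truncation at degree $k$ costs a further $\eta$.
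There are at most $(R+1)^k$ orthonormal Hermite polynomials $p$ to consider, and each has $\V(Yp)\le Cb^23^k$.
A last batch of size $Cb^23^k(R+1)^k/\eta^2$ estimates the coefficient vector within $\eta$ with probability at least $0.95$.
Thus $\|f-\hat p\|_2\le3\eta$.

Steps~1 and~2 use at most $(RJ+1)n$ samples.
The algorithm stores $O(R)$ vectors in $\R^d$ and the Hermite coefficients.
This gives the stated bounds.\qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Part (a)}
Let $\chi\ge0$ be smooth and compactly supported, with $\chi(0)>0$.
For $x\in\R$, $\zeta\in\mathbb C=\R^2$ and $\kappa\in\{0,1\}$, define
\[
F_\kappa(x,\zeta)=C_1\sqrt{1+x^2+|\zeta|^2}+\chi(x)\chi(|\zeta|^2)\operatorname{Re}(e^{i\kappa x}\zeta^2).
\]
For $C_1$ large, both functions are convex and Lipschitz.
With Gaussian arguments, rotation invariance shows that the law of $(x,F_\kappa)$ does not depend on $\kappa$.
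On the other hand,
\[
\V(\E[F_\kappa\mid\zeta])=c_1+c_2\,\bigl|\E[\chi(x)e^{i\kappa x}]\bigr|^2
\]
with $c_2>0$ and $c_1,c_2$ independent of $\kappa$.
This is strictly smaller for $\kappa=1$.

Let $n=d-1$, write $X=(x,z)$, and let $A$ be a uniformly random $n\times2$ matrix with orthonormal columns.
Consider the models $F_\kappa(x,A^\top z)$, standardized by their common mean and variance.
By Proposition~\ref{prop:examples}(a), they lie in the stated class for suitable $b_0,w_0$.
Their indices $T_1$ do not depend on $A$, and the two values differ by a positive constant, which we call $3\eps_0$.

Let $\mathbb P_0$ be the law under which $(x,Y)$ has its common distribution and $z$ is an independent standard Gaussian vector.
Fix $\kappa$.
To obtain densities, let $\varrho<1$, generate $Y$ from $(x,\zeta)$, and set $A^\top z=\varrho\zeta+\sqrt{1-\varrho^2}\,\xi$.
Here $\xi$ and the remaining components of $z$ are independent standard Gaussians.
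By Mehler's formula, one sample has density
\[
\ell_A=\sum_{\alpha\in\mathbb N^2}\varrho^{|\alpha|}\,\E[p_\alpha(\zeta)\mid x,Y]\;p_\alpha(A^\top z)
\]
with respect to $\mathbb P_0$, where the $p_\alpha$ are the orthonormal Hermite polynomials.
Terms of odd degree vanish because $F_\kappa$ is even in $\zeta$.
Degree $j$ has $j+1$ coefficients, each with second moment at most $1$.
Hence, with $r=\|A^\top A'\|_{\rm op}$,
\[
\E_0[\ell_A\ell_{A'}]\le\sum_{j\text{ even}}(j+1)r^j\le(1-r^2)^{-3}.
\]

For independent $A,A'$ we have $1-r^2\ge\det(I-A'^\top AA^\top A')$.
This determinant has Wilks' distribution, that of a product of independent $\mathrm{Beta}(\frac{n-2}2,1)$ and $\mathrm{Beta}(\frac{n-3}2,1)$ variables.
If $N\le(n-3)/50$, the $\chi^2$ divergence of the $N$-sample mixture from $\mathbb P_0^{\otimes N}$ is therefore at most
\[
\Bigl(1-\frac{6N}{n-3}\Bigr)^{-2}-1<0.3 .
\]
The total variation distance is then at most $0.28$.
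This bound persists as $\varrho\uparrow1$, by lower semicontinuity under weak convergence.
So the mixtures for $\kappa=0$ and $\kappa=1$ are within $0.56$ of each other.
An estimator with accuracy $\eps_0$ would force their distance to be at least $0.8$.\qed

\subsection{Part (b)}
Let $\omega(t)=e^{2\pi i\Phi(t)}$, where $\Phi$ is the normal distribution function.
Then $\omega(X_j)$ is uniform on the unit circle and $|\omega'|^2\le2\pi$.
Let $D=\binom nk$, and let $u$ range over the $k$-element subsets of $\{2,\dots,n+1\}$.
Take independent circular complex Gaussian coefficients $c_u$ with $\E|c_u|^2=2/D$, and put
\[
f_\kappa(x)=\operatorname{Re}\Bigl[\omega(x_1)^\kappa\sum_uc_u\prod_{j\in u}\omega(x_j)\Bigr],\qquad\kappa\in\{0,1\}.
\]
This model has mean zero, variance $\frac12\sum_u|c_u|^2$ and index $T_1=\kappa$.
It also satisfies $\nu(f_\kappa)\le2\pi(k+1)\V(Y)$.
By Chebyshev's inequality and Proposition~\ref{prop:examples}(a), it belongs to $\cF_d(\nu,w)$ with probability at least $1-4/D$.

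Suppose that $1\le N\le\sqrt D/20$, so that $D\ge400$.
Given the inputs, the outputs have law $\mathcal N(0,Q)$, where $Q_{jj}=1$ and $\E Q_{jl}^2\le1/D$ for $j\ne l$.
The total variation distance between $\mathcal N(0,Q)$ and $\mathcal N(0,I)$ is at most $2\|Q-I\|_{\rm F}$.
This follows from Pinsker's inequality when $\|Q-I\|_{\rm F}\le1/2$, and is trivial otherwise.
So the mixtures for $\kappa=0$ and $\kappa=1$ are within $4N/\sqrt D\le0.2$ of each other.
An estimator with accuracy $1/3$ would identify $\kappa$ with probability at least $0.89$ under each mixture, which is a contradiction.\qed

\end{document}
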